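# Equilibrium in Spherical Motion Dynamics: A Short Proof by One Energy Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Wan et al. (2020) showed that SGD with momentum $\alpha$ and weight decay drives the squared norm of a scale-invariant weight to an explicit value, at a linear rate and up to a noise floor. We give a short, self-contained proof of their theorem. 1) Factoring the update rule before taking norms produces three scalar recursions with a common input. 2) Squaring these recursions and adding them with weights $1,-2,1$ isolates a restoring term whose mean has a known sign, and one use of convexity then gives a Lyapunov function. 3) The argument discards no higher-order terms, needs no separate smallness assumption, and lowers the noise floor from order $(1-\alpha)^{-4}$ to order $(1-\alpha)^{-3}$.

## 1 Introduction and Background

When a layer is followed by a normalization such as Batch Normalization (Ioffe & Szegedy, 2015), the loss depends only on the direction of its weight $\boldsymbol w$. The gradient is then orthogonal to $\boldsymbol w$ and lengthens it, while weight decay (WD) shortens it. Wan et al. (2020) call the resulting process Spherical Motion Dynamics.

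**Equilibrium of the weight norm.** Their main theorem says that the two effects come into balance under SGD with momentum (SGDM), provided that a normalized gradient statistic has constant mean, bounded variance and a positive lower bound. Without momentum, $\|\boldsymbol w_t\|^2$ obeys a scalar recursion and the proof is brief. Nearly all of the work goes into the momentum case.

**The existing proof with momentum.** Wan et al. diagonalize a $3\times3$ matrix and invert its eigenvector matrix explicitly. They bound the norm from below by a simultaneous induction on five inequalities, followed by a comparison lemma for a nonlinear recursion. They then estimate the operator norm of a rank-one perturbation of the diagonal matrix. Terms of order $(\lambda\eta)^2$ are dropped along the way, where $\eta$ is the learning rate and $\lambda$ the WD factor. The moment assumptions, stated conditionally on $\boldsymbol w_t$, are applied conditionally on a state that also involves $\boldsymbol w_{t-1}$.

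The reason for equilibrium is much simpler than this proof. On average, the gradient pushes outward too weakly when the norm is too large, and too strongly when it is too small. This suggests the question:

> *Can the sign of this restoring force carry the proof when momentum is present?*

We show that it can. Our contributions are the following.

- We prove the SGDM theorem from one energy inequality, Eq. (20). The matrix diagonalization, the simultaneous induction and the perturbation estimate are not needed.
- The proof treats the exact iteration and conditions only on $\boldsymbol w_t$. It covers every parameter value allowed by the original hypotheses and gives a smaller noise floor.
- The same tools give the SGD theorem and the convergence of the angular update in a few lines each, with exact limits in place of first-order approximations.

## 2 Related Work

**Equilibrium.** Van Laarhoven (2017) and Chiley et al. (2019) computed the weight norm and update size on the premise that equilibrium has been reached. Li et al. (2020) derived convergence of the norm in a continuous-time model without momentum. Kosson et al. (2024) treat several optimizers in a random-walk model, and Wen et al. (2026) obtain an equilibrium radius for decoupled WD. We know of no proof of the SGDM theorem other than that of Wan et al., and all our comparisons refer to their arXiv text. We keep their plan of first bounding the norm from below and then contracting a second moment. We also use their splitting of the input into a restoring part and noise. Our three scalar variables agree, up to scaling, with their eigen-coordinates.

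**Scale invariance.** The quadratic polynomial that we factor was used by Li & Arora (2020) to trade WD for an exponentially growing learning rate. Passing to $\|\boldsymbol w_t\|^4$ to obtain a linear recursion, as in our Lemma 2, is a device found in that paper and in Li et al. (2020).

**Energy inequalities.** Bounding the change of a quadratic function of the state by a quadratic function of input and output is the dissipativity method of Willems (1972). Hu & Lessard (2017) and Hu et al. (2018) apply it to momentum and stochastic methods. We borrow the idea, but use no theorem from that literature. Our contribution is the explicit identity and Lyapunov function for the weight norm.

## 3 Preliminary on Spherical Motion Dynamics

Let $\boldsymbol g_t$ be the gradient at $\boldsymbol w_t$ of a minibatch loss satisfying $\mathcal L(\boldsymbol X;k\boldsymbol w)=\mathcal L(\boldsymbol X;\boldsymbol w)$ for all $k>0$. Differentiating at $k=1$ gives $\langle\boldsymbol w_t,\boldsymbol g_t\rangle=0$. For $\lambda,\eta\in(0,1)$ and $\alpha\in[0,1)$, the heavy ball method (Polyak, 1964) with WD is

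$$\boldsymbol v_t=\alpha\boldsymbol v_{t-1}+\boldsymbol g_t+\lambda\boldsymbol w_t,\qquad \boldsymbol w_{t+1}=\boldsymbol w_t-\eta\boldsymbol v_t. \tag{1}$$

SGD is the case $\alpha=0$. As in Wan et al., the iteration starts at rest from a fixed $\boldsymbol w_0\ne\boldsymbol 0$, so $\boldsymbol v_{-1}=\boldsymbol 0$ and $\boldsymbol w_{-1}=\boldsymbol w_0$. Write

$$\beta=\lambda\eta,\qquad x_t=\|\boldsymbol w_t\|^2,\qquad h_t=\|\boldsymbol g_t\|^2+2\alpha\langle\boldsymbol v_{t-1},\boldsymbol g_t\rangle,\qquad \tilde h_t=x_th_t.$$

Throughout, we assume that there are $L,l>0$ and $V\ge0$ such that, for all $t$,

$$\mathbb E[\tilde h_t\mid\boldsymbol w_t]=L,\qquad \mathbb E[(\tilde h_t-L)^2\mid\boldsymbol w_t]\le V,\qquad \tilde h_t>l. \tag{2}$$

In particular $l<L$.

**Definition 1 (Equilibrium, input and deviations).** The equilibrium value of $x_t$ is

$$x^*=(w^*)^2=\sqrt{\frac{\eta^2L}{\beta(1-\alpha)\left(2-\frac{\beta}{1+\alpha}\right)}}. \tag{3}$$

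The input is $f_t=\eta^2h_t=\eta^2\tilde h_t/x_t>0$, and its equilibrium value is $f^*=\eta^2L/x^*$. The deviations are $e_t=x_t-x^*$ and $\phi_t=f_t-f^*$.

The next lemma expresses the restoring force: the product $e_t\phi_t$ is negative enough on average to cancel the systematic part of $\phi_t^2$.

**Lemma 1.** *Let $m,C>0$ be constants with $x_t\ge m$ and $C\eta^2L\le mx^*$. Then*

$$\mathbb E[e_t\phi_t+C\phi_t^2\mid\boldsymbol w_t]\le C\eta^4V/m^2.$$

*Proof.* Put $\gamma_t=\eta^2L/(x_tx^*)$, so that $C\gamma_t\le1$. Given $\boldsymbol w_t$, the variable $\phi_t$ has mean $\eta^2L(1/x_t-1/x^*)=-\gamma_te_t$ and variance at most $\eta^4V/m^2$. The left side is therefore at most $\gamma_t(C\gamma_t-1)e_t^2+C\eta^4V/m^2$. ∎

## 4 Main Results

We begin with SGD, which shows the method in its simplest form. The constants $B$ and $B'$ below do not depend on $T$. All proofs are in Appendix A.

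**Theorem 1 (Equilibrium in SGD).** *Let $\alpha=0$. Assume (2) and $l>2\left[\frac{2\beta}{1-2\beta}\right]^2L$. Then there is $B>0$ such that, for all $T\ge0$,*

$$\mathbb E(x_T-x^*)^2\le B(1-\lambda\eta)^{4T}+\frac{10}{11}\cdot\frac{V\eta^2}{l}. \tag{4}$$

*If $V>0$, there is consequently $B'>0$ such that, for all $T\ge0$,*

$$\mathbb E(x_T-x^*)^2\le B'(1-4\lambda\eta)^T+\frac{V\eta^2}{l}. \tag{5}$$

**Remark 1.** Wan et al. state (5) with $x^*$ replaced by $\sqrt{L\eta/(2\lambda)}$, because they truncate $(1-\beta)^2$ to $1-2\beta$ in the recursion for $x_t$. Our proof, with $p^2=1-2\beta$, gives their statement for that truncated recursion. For the true iteration the exact value (3) is necessary: if $\tilde h_t\equiv L$, then every $V>0$ is admissible, while $x_t\to x^*$ by (4).

We now state the main theorem.

**Theorem 2 (Equilibrium in SGDM).** *Let $\alpha\in(0,1)$. Assume (2) and*

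$$l>2\left[\frac{6\lambda\eta}{(1-\alpha)^3(1+\alpha)-8\lambda\eta(1-\alpha)}\right]^2L. \tag{6}$$

*Then there is $B>0$ such that, for all $T\ge0$,*

$$\mathbb E(x_T-x^*)^2\le B\left(1-\frac{\lambda\eta}{1-\alpha}\right)^{4T}+\frac73\left(\frac{1+\alpha}{1-\alpha}\right)^3\frac{V\eta^2}{l}. \tag{7}$$

*If $V>0$, there is consequently $B'>0$ such that, for all $T\ge0$,*

$$\mathbb E(x_T-x^*)^2\le 3B'\left(1-\frac{4\lambda\eta}{1-\alpha}\right)^{T}+\frac{3V\eta^2(1+4\alpha^2+\alpha^4)}{l(1-\alpha)^4}. \tag{8}$$

**Remark 2.** Eq. (8) is Theorem 2 of Wan et al., with the same equilibrium, rate and noise floor. Our hypotheses (2) and (6) are their assumptions 5 and 6. Their assumption 6 is printed with $h_t>l$; we read it as $\tilde h_t>l$, which is what their proof uses. We do not need their assumption 4, that $\lambda\eta\ll1$ and $\lambda\eta<(1-\sqrt\alpha)^2$.

**Remark 3.** The rates in (7) and (8) agree to first order in $\lambda\eta$, which is the accuracy of the original proof. The floor in (7) is always smaller, by a factor of about nine at $\alpha=0.9$. The original theorems take $V>0$. For completeness, Appendix B shows that (5) and (8) also hold at $V=0$.

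Convergence of the norm determines the angular update $\Delta_t=\measuredangle(\boldsymbol w_t,\boldsymbol w_{t+1})$.

**Theorem 3 (Angular update).** *Under the hypotheses of Theorem 1 or Theorem 2 with $V=0$,*

$$\Delta_t=\arccos\left(1-\frac{\lambda\eta}{1+\alpha}\right)+O\left(\Big(1-\frac{\lambda\eta}{1-\alpha}\Big)^{2t}\right).$$

To leading order, this limit is the value $\sqrt{2\lambda\eta/(1+\alpha)}$ given by Wan et al.

## 5 Conclusion

Equilibrium has the same proof with and without momentum. In both cases a quadratic energy contracts by a fixed factor at each step, apart from a term proportional to $e_t\phi_t+C\phi_t^2$, which the restoring force reduces to noise. For SGD the energy is $e_t^2$. For SGDM it is a sum of three squares, obtained by factoring the update rule.

## A Proof of Theorems

Both equilibrium proofs use the following lower bound.

**Lemma 2.** *Let $0<p<1$. Suppose that $x_{t+1}\ge p^2x_t+\kappa_t\eta^2l/x_t$ for all $t$, where the $\kappa_t\ge0$ are deterministic and $\lim\kappa_t>\kappa>0$. Then every $f_t$ is square integrable, and there is a deterministic $t_0$ such that*

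$$x_t^2\ge m^2:=\frac{2p^2\kappa\,\eta^2l}{1-p^4}\qquad(t\ge t_0).$$

*Proof.* Integrability follows from $x_t\ge p^{2t}x_0$ and (2). Squaring the hypothesis gives $x_{t+1}^2\ge p^4x_t^2+2p^2\kappa_t\eta^2l$. So $x_t^2$ dominates the solution of the corresponding linear recursion, which is deterministic and has a limit larger than $m^2$. ∎

The variables that we square below are affine in finitely many $f_j$, so their second moments are finite.

### A.1 Proof of Theorem 1

The hypothesis says $8\beta^2L/l<(1-2\beta)^2$. Since $l<L$, this forces $\beta<1/(2+2\sqrt2)<2/9$. Put $p=1-\beta$, so $p^2\ge1-2\beta>5/9$. Orthogonality gives $x_{t+1}=p^2x_t+f_t$, and (3) gives $x^*=p^2x^*+f^*$. Subtracting and squaring,

$$e_{t+1}^2=p^4e_t^2+2p^2(e_t\phi_t+C\phi_t^2),\qquad C=\frac1{2p^2}<1.$$

Lemma 2 applies with $\kappa_t=1$ and $\kappa=0.55/p^2$, and gives $m^2=1.1\,\eta^2l/(1-p^4)\ge\eta^2l/(4\beta)$. Since $(x^*)^2\ge\eta^2L/(2\beta)$, we have $(\eta^2L/(mx^*))^2\le8\beta^2L/l<1$. By Lemma 1,

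$$\mathbb Ee_{t+1}^2\le p^4\,\mathbb Ee_t^2+(1-p^4)\frac{10V\eta^2}{11\,l}\qquad(t\ge t_0).$$

Iterating gives (4) for any $B\ge\max_{t\le t_0}p^{-4t}\mathbb Ee_t^2$. If $V>0$, the right side of (4) is below $V\eta^2/l$ for all but finitely many $T$. Since $1-4\beta>0$, a large $B'$ covers those $T$, which proves (5). ∎

### A.2 Proof of Theorem 2

Put $s=1+\alpha-\beta$. The next lemma collects the numerical consequences of (6).

**Lemma 3.** *The polynomial $\zeta^2-s\zeta+\alpha$ has real roots $p,q$ with $\alpha<q<p<1$. With $\delta=p-q$,*

$$\delta\ge0.9(1-\alpha),\qquad \frac{\beta}{1-\alpha}\le1-p\le\min\Big\{\frac\beta\delta,\ \frac{1-\alpha}{10}\Big\},\qquad \frac{\beta^2L}{l}\le\frac{(1-\alpha)^6(1+\alpha)^2}{72}. \tag{9}$$

*Proof.* Let $D=(1-\alpha)^3(1+\alpha)-8\beta(1-\alpha)$. By (6), $D^2>72\beta^2L/l>(8\beta)^2$. Since $D>-8\beta$, we get $D>8\beta$. This gives the last inequality in (9), and also $8\beta(2-\alpha)<(1-\alpha)^3(1+\alpha)$. Because

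$$3(2-\alpha)-4(1-\alpha)(1+\alpha)^2=(2\alpha-1)^2(\alpha+2)\ge0,$$

it follows that

$$2\beta(1+\alpha)<\tfrac3{16}(1-\alpha)^2. \tag{10}$$

The discriminant $\delta^2=(1-\alpha)^2-2\beta(1+\alpha)+\beta^2$ therefore exceeds $0.81(1-\alpha)^2$. The roots have positive sum and product and satisfy $(1-\zeta)(\zeta-\alpha)=\beta\zeta$, so they lie in $(\alpha,1)$. The bounds on $1-p$ follow from $(1-p)(1-q)=\beta$, $\ \delta\le1-q\le1-\alpha$, and $1-p\le1-\alpha-\delta$. ∎

**Step 1: Factor the update rule.** Since $p+q=s$ and $pq=\alpha$, Eq. (1) reads

$$\boldsymbol w_{t+1}=(p+q)\boldsymbol w_t-pq\,\boldsymbol w_{t-1}-\eta\boldsymbol g_t.$$

The vectors $\boldsymbol z_t=\boldsymbol w_t-q\boldsymbol w_{t-1}$ and $\boldsymbol u_t=\boldsymbol w_t-p\boldsymbol w_{t-1}$ therefore satisfy

$$\boldsymbol z_{t+1}=p\boldsymbol z_t-\eta\boldsymbol g_t,\qquad \boldsymbol u_{t+1}=q\boldsymbol u_t-\eta\boldsymbol g_t.$$

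As $\boldsymbol g_t\perp\boldsymbol w_t$ and $\boldsymbol w_{t-1}=\boldsymbol w_t+\eta\boldsymbol v_{t-1}$, both $\langle p\boldsymbol z_t,\boldsymbol g_t\rangle$ and $\langle q\boldsymbol u_t,\boldsymbol g_t\rangle$ equal $-\alpha\eta\langle\boldsymbol v_{t-1},\boldsymbol g_t\rangle$. Hence $a_t=\|\boldsymbol z_t\|^2$, $b_t=\langle\boldsymbol z_t,\boldsymbol u_t\rangle$ and $c_t=\|\boldsymbol u_t\|^2$ all receive the same input:

$$a_{t+1}=p^2a_t+f_t,\qquad b_{t+1}=pq\,b_t+f_t,\qquad c_{t+1}=q^2c_t+f_t. \tag{11}$$

From $\delta\boldsymbol w_t=p\boldsymbol z_t-q\boldsymbol u_t$ and $\delta\boldsymbol w_{t-1}=\boldsymbol z_t-\boldsymbol u_t$ we recover the norms:

$$\delta^2x_t=p^2a_t-2pq\,b_t+q^2c_t,\qquad \delta^2x_{t-1}=a_t-2b_t+c_t. \tag{12}$$

**Step 2: Bound the norm from below.** Eliminating $a_t$ from (12) gives $\delta(x_t-p^2x_{t-1})=2pb_t-sc_t$. We have $2p>s$, $\ \alpha>q^2$, and $b_0=(1-p)(1-q)x_0\ge(1-p)^2x_0=c_0$. So when we unroll (11), the initial values contribute a nonnegative amount, and

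$$x_{t+1}-p^2x_t\ge\sum_{j=0}^tk_jf_{t-j},\qquad k_j=\frac{2p\,\alpha^j-s\,q^{2j}}{\delta}>0. \tag{13}$$

In particular $x_t\ge p^{2j}x_{t-j}$, whence $f_{t-j}\ge p^{2j}\eta^2l/x_t$. Thus Lemma 2 applies with $\kappa_t=\sum_{j\le t}k_jp^{2j}$. Summing the two geometric series,

$$\lim_{t\to\infty}\kappa_t=\frac1\delta\left(\frac{2p}{1-\alpha p^2}-\frac{s}{1-\alpha^2}\right)=\frac{1+\alpha p^2}{(1-\alpha p^2)(1-\alpha^2)}>\frac{3}{4(1-\alpha)^2}.$$

For the last inequality, (9) gives $1-p^2\le0.2(1-\alpha)$, so $1-\alpha p^2\le1.2(1-\alpha)$ and $1+\alpha p^2>0.9(1+\alpha)$. We conclude that

$$x_t^2\ge m^2=\frac{3p^2\eta^2l}{2(1-\alpha)^2(1-p^4)}\qquad(t\ge t_0). \tag{14}$$

**Step 3: The energy inequality.** Center the three variables:

$$\hat a_t=a_t-\frac{f^*}{1-p^2},\qquad \hat b_t=b_t-\frac{f^*}{1-pq},\qquad \hat c_t=c_t-\frac{f^*}{1-q^2}.$$

Since $(1-p^2)(1-q^2)=\beta(2+2\alpha-\beta)$, definition (3) gives

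$$\frac{p^2}{1-p^2}-\frac{2pq}{1-pq}+\frac{q^2}{1-q^2}=\frac{\delta^2(1+\alpha)}{(1-\alpha)(1-p^2)(1-q^2)}=\frac{\delta^2x^*}{f^*}.$$

With $r=q/p\in(0,1)$, Eqs. (11) and (12) therefore become

$$\hat a_{t+1}=p^2\hat a_t+\phi_t,\qquad \hat b_{t+1}=rp^2\hat b_t+\phi_t,\qquad \hat c_{t+1}=r^2p^2\hat c_t+\phi_t, \tag{15}$$

$$\delta^2e_t=p^2(\hat a_t-2r\hat b_t+r^2\hat c_t). \tag{16}$$

Square the three equations (15) and add them with weights $1,-2,1$. The terms $\phi_t^2$ cancel, and (16) identifies the cross term:

$$\hat a_{t+1}^2-2\hat b_{t+1}^2+\hat c_{t+1}^2=p^4(\hat a_t^2-2r^2\hat b_t^2+r^4\hat c_t^2)+2\delta^2e_t\phi_t. \tag{17}$$

Convexity of the square, applied to the middle equation of (15), gives

$$\hat b_{t+1}^2\le rp^4\hat b_t^2+\frac{\phi_t^2}{1-r}. \tag{18}$$

Define the energy

$$W_t=\hat a_t^2+2r\hat b_t^2+\hat c_t^2. \tag{19}$$

Add $2(1+r)$ times (18) to (17). Since $r^4\le1$ and $(1+r)/(1-r)=s/\delta$, we obtain

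$$\boxed{\,W_{t+1}\le p^4W_t+2\delta^2(e_t\phi_t+C\phi_t^2),\qquad C=s/\delta^3.\,} \tag{20}$$

The energy controls the error, by Cauchy–Schwarz in (16):

$$\delta^4e_t^2\le p^4(1+2r+r^4)W_t\le p^2s^2W_t. \tag{21}$$

**Step 4: Take expectations.** We first check the hypothesis of Lemma 1. Use (14), $(x^*)^2\ge\eta^2L/(2\beta(1-\alpha))$ and $1-p^4\le4\beta/\delta$, and then (9) with $p\ge0.9$ and $s\le1+\alpha$:

$$\left(\frac{C\eta^2L}{mx^*}\right)^2\le\frac{16s^2(1-\alpha)^3}{3p^2\delta^7}\cdot\frac{\beta^2L}{l}\le\frac{2(1+\alpha)^2(1-\alpha^2)^2}{27\cdot0.9^9}\le\frac{8}{27\cdot0.9^9}<1.$$

Lemma 1 and (20) now give

$$\mathbb EW_{t+1}\le p^4\,\mathbb EW_t+\frac{2s\eta^4V}{\delta m^2}\qquad(t\ge t_0).$$

Iterate this, and apply (21) and (14). For any $B\ge p^2s^2\delta^{-4}\max_{t\le t_0}p^{-4t}\mathbb EW_t$ and all $T\ge0$,

$$\mathbb Ee_T^2\le Bp^{4T}+\frac{4s^3(1-\alpha)^2}{3\delta^5}\cdot\frac{V\eta^2}{l}. \tag{22}$$

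By (9) and $4/(3\cdot0.9^5)<7/3$, this proves (7).

Finally,

$$\tfrac73(1+\alpha)^3(1-\alpha)\le\tfrac73(1+\alpha)^2\le\tfrac{35}{12}(1+4\alpha^2)<3(1+4\alpha^2+\alpha^4).$$

So if $V>0$, the right side of (7) is below the constant term of (8) for all but finitely many $T$. Since $1-4\beta/(1-\alpha)\ge0.6$ by (9), a large $B'$ covers those $T$. This proves (8). ∎

### A.3 Proof of Theorem 3

When $V=0$, the proofs above give $e_t=O(p^{2t})$, where $\alpha<p^2$ and $p\le1-\beta/(1-\alpha)$. Let $y_t=\langle\boldsymbol w_t,\boldsymbol w_{t-1}\rangle$ and $y^*=sx^*/(1+\alpha)$. Pairing the update rule with $\boldsymbol w_t$ gives $y_{t+1}=sx_t-\alpha y_t$, that is,

$$y_{t+1}-y^*=-\alpha(y_t-y^*)+se_t.$$

Hence $y_t-y^*=O(p^{2t})$, and

$$\cos\Delta_t=\frac{y_{t+1}}{\sqrt{x_tx_{t+1}}}=1-\frac{\beta}{1+\alpha}+O(p^{2t}).$$

The limit lies in $(0,1)$, where $\arccos$ is smooth, and the claim follows. ∎

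## B The Boundary Case $V=0$

This appendix extends (5) and (8) to $V=0$. Nothing above depends on it. Put $\varepsilon=\beta/(1-\alpha)$. In both settings $\varepsilon<2/9$, so $(1-3\varepsilon)^2<1-4\varepsilon$. When $V=0$, the sequence $x_t$ is deterministic and $\phi_t=-\gamma_te_t$, with $\gamma_t$ as in Lemma 1. By (4) or (7), $\gamma_t\to\gamma^*=\eta^2L/(x^*)^2$.

For SGD, $e_{t+1}=(p^2-\gamma_t)e_t$. The multiplier tends to $1-4\beta+2\beta^2\in(0,1-3\beta]$, which gives (5).

For SGDM, (15) and (16) multiply the vector $(\hat a_t,\hat b_t,\hat c_t)$ by a matrix $M_t$ that converges to a limit $M$. The characteristic polynomial of $M$ is

$$(\zeta-p^2)(\zeta-\alpha)(\zeta-q^2)+\gamma^*\zeta(\zeta+\alpha)=(\zeta-\alpha^2)\big(\zeta^2-(1+\alpha-\beta')\zeta+\alpha\big),$$

where $\beta'=4\beta-2\beta^2/(1+\alpha)\in[3\beta,4\beta]$. The quadratic factor has positive discriminant by (10). As in Lemma 3, its roots lie in $(\alpha,\,1-\beta'/(1-\alpha)]$, so $M$ has spectral radius at most $1-3\varepsilon$. In a suitable operator norm, $\|M_t\|^2<1-4\varepsilon$ for all large $t$, which gives (8). ∎
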